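# Tight Bounds for Swapping and Fronting Words in the Lock-and-Unlock Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Turcu and Papadimitriou, the brain turns a binary syntax tree into speech by locking and unlocking its leaves. Any single order of $n$ words needs only one lock on a suitable tree. We ask how many locks are needed when the same tree must also produce small deviations from that order. We prove that, on every binary tree, every order is within one adjacent swap of an order that needs at least $2\sqrt n-3$ locks. This is tight up to an additive constant, and for $D=o(n)$ swaps the optimum is $(2+o(1))\sqrt{nD}$.

We then strengthen the model with locks on internal nodes and with unary projection nodes, and determine the worst-case cost, on the best tree, of moving one word to the front. Without projections it is $\sqrt{8n}+O(1)$ locks. With $\rho n$ projections, for fixed $\rho>0$, it is $\Theta(n^{1/(\lfloor\rho\rfloor+2)})$, and we find the leading constant. The exponent therefore drops exactly when the number of projections per word reaches an integer. A bounded number of locks requires exponentially many projections. All bounds are unconditional.

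## 1 Introduction

A speaker of English who normally says "children like apples" can also say "apples, children like". Many languages allow such departures from their default order, and the departures tend to be small. Of 67 languages recorded as alternating between two primary orders of subject, verb and object, 56 use two orders that differ by one swap of neighbors [1].

Turcu and Papadimitriou [2] proposed a neural mechanism for word order, based on the Assembly Calculus [3]. A syntax tree is built first, independently of order. Excitation then descends from its root, and a leaf that would fire too early is *locked* until another leaf *unlocks* it. On the standard three-leaf tree, the two most frequent orders, SVO and SOV, need one lock, while the other four need two. For general trees, they find the best schedule for a given order (their Problem 1) and the cheapest order (Problem 2), and show that the latter task is NP-hard with unequal unlock costs. Later work simulates a different architecture that learns several constituent orders for different moods [4]. We know of no earlier bounds on the cost of sharing one large tree among many orders.

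Here we determine how far the lock-and-unlock mechanism can be improved for this purpose, when the tree is chosen as favorably as possible. The right-branching tree, or *comb*, has leaves at depths $1,2,\dots,n-2,n-1,n-1$. It speaks them in this order with one lock, but exchanging the first two words raises the cost to $n-1$. We show that the best tree that tolerates any one adjacent swap needs $2\sqrt n+O(1)$ locks (Theorem 1).

Two remedies are natural in the Assembly Calculus. One is to lock a whole phrase at its root. The other is to delay a phrase by passing it through projections. Our main result (Theorem 2) measures what they achieve for *fronting*, the movement of one arbitrary word to the start of the sentence. Logarithms are to base 2.

| Nodes that may be locked | Projections | Locks for fronting, best tree |
|---|---|---|
| leaves, as in [2] | $0$ | $n-1$ |
| all | $0$ | $\sqrt{8n}+O(1)$ |
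| all | $\rho n$, fixed $0<\rho<1$ | $(2+o(1))\sqrt{(1-\rho)n}$ |
| all | $n$ | $(3+o(1))(n/2)^{1/3}$ |
| all | $2n$ | $(4+o(1))(2n/9)^{1/4}$ |
| all | from $n\log n$ to $n^{O(1)}$ | $(1+o(1))\log n$ |

Some of our tools have familiar origins. The binomial recursion and the matching count in Section 4 are of the kind used by Bentley and Saxe for dynamic data structures [5] and by Griewank for checkpointing [6]. Our *load* of a word is a relative of Yngve's depth, the number of phrases still pending when a word is spoken [7]. The main work lies in the lower bounds, where subtrees may interleave in time and every order may use a different set of locks.

## 2 The Model

The words are $1,\dots,n$, and this is their default order. A *tree* is rooted and has $n$ leaves, labeled by the words in any way. Each internal node is a *merge*, with two children, or a *projection*, with one. There are always $n-1$ merges. We write $d(v)$ for the depth of $v$.

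A *schedule* gives each node an integer firing time $\tau(v)$. The root fires at time $0$, and every other node satisfies
$$\tau(v)\ge\tau(\mathrm{parent}(v))+1 .$$
A node is *locked* if this inequality is strict, and *free* otherwise. The leaves fire at distinct times, and their sequence is the order implemented. A locked node $v$ must be unlocked by a leaf that fires at time $\tau(v)-1$, and each leaf unlocks at most one node. Our constructions obey this unlocking rule, and our lower bounds hold even without it. As in the basic model of [2], all locks have the same cost, whatever their duration.

**Leaf Model.** There are no projections, and only leaves may be locked. This is the model of [2]. Let $S(n,D)$ be the least $\ell$ for which one tree implements, with at most $\ell$ locks each, all orders obtained from the default by at most $D$ adjacent swaps.

**Phrase Model.** Projections are allowed, and any node other than the root may be locked. To *front* $x$ is to fire $x$ first and the other words afterwards in default order. Let $F(n,p)$ be the least $\ell$ for which one tree with at most $p$ projections can front each word with at most $\ell$ locks.

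In both definitions the schedule may depend on the order, but the tree may not.

## 3 A Single Swap Forces a Square-Root Cost

**Theorem 1.** *In the leaf model, for $1\le D<n$,*
$$2\sqrt{nD}-2D-1\;\le\;S(n,D)\;\le\;2\sqrt{nD}+D+1 .$$

We first restate the greedy schedule of [2]. In an order $x_1,\dots,x_n$, the *offset* of $x_j$ is $d(x_j)-j$. A word is a *record* if its offset is at least every earlier offset.

**Lemma 1.** *In the leaf model, the minimum number of locks for an order is the number of its words that are not records.*

**Proof.** If $x_j$ is not a record, then some $i<j$ has $\tau(x_j)\ge d(x_i)+j-i>d(x_j)$, so $x_j$ is locked. Conversely, set $\tau(x_1)=d(x_1)$ and $\tau(x_j)=\max\{d(x_j),\tau(x_{j-1})+1\}$. Then $\tau(x_j)-j$ is the largest of the first $j$ offsets. Hence records are free, and every other word is unlocked by its predecessor. ∎

**Proof of Theorem 1.**

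*Lower bound.* Suppose the default order needs exactly $g$ locks, so that it has $n-g$ records. The first record has offset at least $0$. The last has position at least $n-g$ and depth at most $n-1$, so its offset is at most $g-1$. Grouping the records by offset thus gives at most $g$ *classes*.

Consider swapping a record of offset $c$ with its predecessor. Its offset becomes $c+1$, and the displaced word is now not a record. No new record appears, and all later words of offset $c$ cease to be records.

Choose the $D$ largest classes, or all classes if there are fewer than $D$, and treat them in decreasing order of offset. In each class, apply the swap to the first remaining record that is not in position 1, if there is one. Afterwards each chosen class retains at most one record, except that the class of word 1 may retain two.

If $D$ classes were chosen, they held at least $D(n-g)/g$ records. The new order therefore needs at least
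$$g+\frac{D(n-g)}{g}-D-1\;=\;g+\frac{nD}{g}-2D-1\;\ge\;2\sqrt{nD}-2D-1 \tag{1}$$
locks. Otherwise at most $D$ records remain, and it needs at least $n-D\ge2\sqrt{nD}-2D$ locks.

*Upper bound.* Take the comb and let $b=\lceil\sqrt{n/D}\,\rceil$. Declare one of the two deepest leaves to be *spare*, together with every leaf whose depth is divisible by $b$. There are at most $n/b+1$ spare leaves. Label the other leaves $1,2,\dots$ by increasing depth, and give the remaining words to the spare leaves.

Perform at most $D$ swaps. Call a word *moved* if some swap shifted it to the right, and *regular* if it is neither moved nor spare. At most $D$ words are moved. Every word that precedes a regular word $z$ is smaller than $z$, so it is not spare and has smaller depth than $z$.

Cut the order just before each record. In the greedy schedule, the piece that begins with a record $y$ fires at consecutive times starting from $d(y)$. Suppose this piece contains a locked regular word. Let $z$ be the last one, and let the segment from $y$ to $z$ have $m$ words. Since $z$ is locked, $d(z)\le d(y)+m-2$.

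The regular words of the segment thus have distinct depths in $[d(y),d(y)+m-2]$, none divisible by $b$. There are at most $m-1-\lfloor(m-1)/b\rfloor$ of them. The segment has no spare word, so at least $1+\lfloor(m-1)/b\rfloor\ge m/b$ of its words are moved.

These segments, together with the moved words outside them, therefore contain at most $bD$ words. Every other locked word is spare. The number of locks is at most $bD+n/b+1\le2\sqrt{nD}+D+1$. ∎

Fronting is more expensive still in the leaf model. A deepest leaf placed first is the only record, so every tree has a word whose fronting needs $n-1$ locks.

Phrase locks remove the difficulty with a single swap. On the comb labeled in order of depth, swapping $j$ and $j+1$ takes at most three locks. For $j\le n-3$ they are on word $j$, on the phrase holding $j+2,\dots,n$, and on word $n$. Fronting remains costly, as we now show.

## 4 A Binomial Argument

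From now on we work in the phrase model.

### 4.1 Counting Leaves

Given a schedule with at most $\ell$ locks, delete the edge above each locked node. This splits the tree into at most $\ell+1$ *components*. The difference $\tau-d$ is constant on each component, so the leaves in one component have distinct depths. Throughout, "leaf" and "internal node" refer to the whole tree.

Each merge above a leaf $x$ has one child that does not lead to $x$. The subtree at that child is a *side subtree* of $x$. It is *shallow* if it contains a leaf of depth at most $d(x)$. It lies *inside* a subtree $B$ if the merge belongs to $B$.

**Lemma 2.** *If $x$ is the first leaf to fire, then each shallow side subtree of $x$ contains a locked node.*

**Proof.** Let $y$ be a leaf in a side subtree without locks, hanging from the merge $v$. Then $\tau(y)=\tau(v)+d(y)-d(v)$ and $\tau(x)\ge\tau(v)+d(x)-d(v)$, so
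$$\tau(y)-\tau(x)\le d(y)-d(x). \tag{2}$$
The left side is positive, hence $d(y)>d(x)$. ∎

Thus, if every word can be fronted with at most $\ell$ locks, every leaf has at most $\ell$ shallow side subtrees.

Write $N(h,w)=\sum_{j=0}^{w}\binom hj$.

**Lemma 3.** *Let $X$ be a set of leaves of distinct depths in a subtree $B$. Suppose each $x\in X$ has, inside $B$, at most $h$ shallow side subtrees and at most $w$ side subtrees that contain a deeper leaf of $X$. Then $|X|\le N(h+w,w)$.*

**Proof.** Consider each merge of $B$ that has leaves of $X$ on both sides. Label the edge toward the deepest of these leaves $0$, and the other edge $1$. Reading the labels on the way to $x\in X$ gives a string with one symbol for each side subtree inside $B$ that meets $X$.

Each such side subtree is shallow or contains a deeper leaf of $X$, so the string has length at most $h+w$. Each $1$ comes from a side subtree with a deeper leaf of $X$, so there are at most $w$ ones. The strings of two leaves differ at their lowest common ancestor, and so remain distinct when padded with zeros to length $h+w$. ∎

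The *load* $a(x)$ of a leaf is the number of internal nodes of its component at depth $d(x)$. A side subtree containing a deeper leaf of that component also contains such a node. Hence *at most $a(x)$ side subtrees of $x$ contain a deeper leaf of its component.*

Let $n_j$ be the number of leaves of load at most $j$. If every word can be fronted with at most $\ell$ locks, then Lemma 3, applied to each component, gives
$$n_j\le(\ell+1)\,N(\ell+j,j). \tag{3}$$

Each internal node contributes to the load of at most one leaf. With at most $p$ projections, this gives $\sum_{j=0}^w(n-n_j)\le\sum_x a(x)\le n+p$, that is,
$$n_0+n_1+\dots+n_w\;\ge\;wn-p. \tag{4}$$
Both (3) and (4) hold for every schedule with at most $\ell$ locks on such a tree.

### 4.2 Building Trees

Call a tree *sorted* if its leaves, read from left to right, are consecutive increasing words with strictly increasing depths. A sorted tree speaks its words in order without locks, and so do its subtrees.

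**Lemma 4.** *Let $h,w\ge0$ and $1\le m\le N(h,w)$. There is a sorted tree with $m$ leaves at depths $w,\dots,w+m-1$, with at most $h$ merges on each path from the root, and with exactly $(w-1)m+1$ projections.*

We call it a *block of type $w$*.

**Proof.** For $m=1$, take a path of $w$ projections ending in a leaf. For $m\ge2$ we have $h,w\ge1$, and we use induction on $h$. By Pascal's rule we can write $m=m_1+m_2$ with
$$1\le m_1\le N(h-1,w-1),\qquad 1\le m_2\le N(h-1,w).$$
Let the root be a merge. On its left, put the block of type $w-1$ with $m_1$ leaves. On its right, put a path of $m_1-1$ projections followed by the block of type $w$ with $m_2$ leaves. The depths are as required, and the number of projections is
$$\big((w-2)m_1+1\big)+(m_1-1)+\big((w-1)m_2+1\big)=(w-1)m+1. \qquad ∎$$

**Lemma 5.** *Split the words into $c$ intervals. Suppose each is carried by a sorted tree whose root is internal and which has at most $h$ merges on each path from the root. These trees can be joined, using only merges, so that every word can be fronted with at most $c-1+h$ locks.*

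**Proof.** Join them so that the depths of their roots differ by at most one. To front $x$, lock the roots of the other $c-1$ trees and of the side subtrees of $x$ inside its own tree. The locked subtrees are sorted and divide the remaining words into intervals. Their parents have depth less than $d(x)$, and so fire before $x$.

Now $x$ unlocks the subtree holding the first interval, the last word of that interval unlocks the next subtree, and so on. ∎

## 5 The Fronting Problem

**Theorem 2.** *In the phrase model, the following hold for $n\ge4$.*

1. *Without projections, $\sqrt{8n}-9\le F(n,0)\le\sqrt{8n}+1$.*

2. *Fix a real $\rho>0$ and let $w=\lfloor\rho\rfloor+1$. As $n\to\infty$,*
$$F(n,\rho n)=(1+o(1))\,(w+1)\left(\frac{(w-\rho)\,w!}{w^{w}}\;n\right)^{1/(w+1)}.$$

3. *For integers $p$ with $n\log n\le p\le2^{n/4}$, put $\Lambda=\log(n/\log p)$. Then $F(n,p)=\Lambda\pm O(\log\Lambda)$.*

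4. *For integers $1\le w\le\log n$, we have $F(n,(w-1)n)=\Theta\big(w\,n^{1/(w+1)}\big)$, with absolute constants.*

**Proof.** In each lower bound, fix a tree with the permitted number of projections on which every word can be fronted with at most $\ell$ locks. Note that $\ell\ge1$, because a tree implements at most one order without locks.

**(1)** *Lower bound.* A *pendant* of a leaf $x$ is another leaf whose parent is an ancestor of $x$. Let $x^*$ have the largest number $h$ of pendants, and take a schedule that fronts $x^*$ with at most $\ell$ locks. By Lemma 2, all its pendants are locked.

Call a component *proper* if it contains an internal node. The other components are single locked leaves. The *spine* of a proper component is a path from its root to one of its deepest internal nodes.

Suppose a proper component has $i$ internal nodes and $m$ leaves, and that its nodes have $k$ locked children. Counting children gives $2i=(i+m-1)+k$, so $i=m+k-1$. Its leaves have distinct depths, so its spine has at least $m$ nodes. Thus fewer than $k$ of its internal nodes are off the spine.

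In total, at most $\ell$ internal nodes are off the spines, and each has at most one free leaf child. At most $\ell$ leaves are locked. Hence at least $n-2\ell$ free leaves have their parent on a spine.

The last node of a spine has a locked child, since otherwise it would have two free leaves of equal depth. Choose such a child and call its component the *successor*. Distinct components have distinct successors. The proper components therefore fall into disjoint chains, each ending with an additional component that is a locked leaf $z$.

The spines of a chain form a path to the parent of $z$. The free leaves hanging from them are thus pendants of $z$, and there are at most $h$ of them. If $z$ is a pendant of $x^*$, these spines consist of ancestors of $x^*$, and the only free leaf that can hang from them is $x^*$.

Let $q$ be the number of chains that do not end in a pendant of $x^*$. We have shown that $n-2\ell-1\le qh$. Each of these chains has at least two components, and the pendants of $x^*$ are $h$ further components. So $2q+h\le\ell+1$, and
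$$8(n-2\ell-1)\le8qh\le(2q+h)^2\le(\ell+1)^2 .$$
It follows that $(\ell+9)^2\ge8n$.

*Upper bound.* Split the words evenly into $c=\lceil\sqrt{n/2}\,\rceil$ intervals. Each has between $2$ and $m=\lceil n/c\rceil$ words. Put each interval on a comb, which is sorted except that its last two words have equal depth.

Use the construction of Lemma 5. Whenever a locked subtree contains the last two words of a comb, also lock the last word and let its predecessor unlock it. The total is at most $(c-1)+(m-1)+c\le\sqrt{8n}+1$.

**(2)** Put $\gamma=w-\rho$, so that $0<\gamma\le1$. Implied constants in this part may depend on $\rho$.

*Lower bound.* Inequalities (3) and (4) already give the exponent. For the constant, we show that the locks spent near the fronted word and the locks that order the rest of the tree must be paid separately.

Fix $0<\varepsilon<\gamma$ and let $n\ge1/\varepsilon$. A node is *heavy* if its subtree has more than $\varepsilon n$ leaves. The lowest heavy nodes have disjoint subtrees, so the heavy nodes are the union of at most $1/\varepsilon$ paths from the root. A *bush* is the subtree at a non-heavy child of a heavy node. The bushes partition the leaves.

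Let $h$ be the largest number of shallow side subtrees that a leaf has inside its own bush. Suppose it is attained by $x^*$ in the bush $B^*$. Fix a schedule that fronts $x^*$ with at most $\ell$ locks. By Lemma 2, at least $h$ of the locks lie in $B^*$.

Let $X$ be the set of leaves outside $B^*$ with load at most $w$. Then $n_w\le|X|+\varepsilon n$, and at most $\ell-h+1$ components meet $X$.

A *cell* is a nonempty intersection of $X$ with one component and one bush. It is *main* if it contains the deepest leaf of $X$ in its component. By Lemma 3, a main cell has at most $N(h+w,w)$ leaves.

A leaf in any other cell has a deeper leaf of its component in a different bush. This accounts for one side subtree that is not inside its own bush, so at most $w-1$ side subtrees inside the bush contain a deeper leaf of the cell. By Lemma 3, such a cell has at most $N(h+w-1,w-1)=O(\ell^{w-1})$ leaves.

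We claim that there are $O(\ell/\varepsilon)$ cells that are not main. The component of such a cell extends beyond its bush, and so contains the root of the bush. Each bush therefore has at most one such cell, and it suffices to count the bushes that meet $X$.

Fix one of the heavy paths, and consider the bushes that hang from it and meet $X$. Take a leaf $x$ in one that hangs lowest. All the others are side subtrees of $x$, and at most $\ell$ of them are shallow. Each remaining bush has its root at depth at most $d(x)$ and all its leaves at depth greater than $d(x)$.

No component has cells in $w+2$ of these remaining bushes. If one did, let $z$ be the leaf of least depth in those cells. Each of the other $w+1$ bushes would contain an internal node of the component at depth $d(z)$, contradicting $a(z)\le w$. So the path carries at most $1+\ell+(\ell+1)(w+1)$ bushes that meet $X$. Summing over the paths proves the claim.

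By (3), $n_0+\dots+n_{w-1}=O(\ell^w)$. Also $N(h+w,w)=h^w/w!+O(\ell^{w-1})$, since $h\le\ell$. Substituting in (4), and then maximizing over $h$, gives
$$(\gamma-\varepsilon)n\;\le\;\frac{(\ell-h)h^w}{w!}+O(\ell^w/\varepsilon)\;\le\;\frac{w^w}{w!}\left(\frac{\ell}{w+1}\right)^{w+1}+O(\ell^w/\varepsilon).$$
As $n\to\infty$ we have $\ell\to\infty$, so the error term is negligible. Letting $\varepsilon\to0$ gives the bound.

*Upper bound.* Let $h=\lceil(w\cdot w!\,\gamma n)^{1/(w+1)}\rceil$, and use blocks with this parameter. Then $(\gamma+o(1))n$ words fit in $(1+o(1))h/w$ blocks of type $w$. Write $c$ for the total number of blocks.

If $\gamma<1$, put $n'=\lfloor(1-\gamma)n-n^{2/3}\rfloor$ words in blocks of type $w+1$ and the rest in blocks of type $w$. Only $O(1)$ blocks of type $w+1$ are needed, since $N(h,w+1)=\Theta(n)$. The number of projections is $(w-1)n+n'+c$. This is at most $\rho n$ for large $n$, because $c=O(\sqrt n)$.

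If $\gamma=1$, then $w\ge2$. Put $h$ words in one block of type 1 and the rest in blocks of type $w$. For large $n$ we have $c\le h$, so the number of projections is $(w-1)(n-h)+c\le\rho n$.

In both cases Lemma 5 gives $(1+o(1))(1+1/w)h$ locks, which is the stated value.

**(3)** *Lower bound.* We prove that, for every $p\ge n$,
$$n\le(\ell+1)^2\,2^{\ell+2}\,(\log p+2). \tag{5}$$
Taking logarithms gives $\Lambda\le\ell+2\log(\ell+1)+3$, and the bound follows.

The default order is the fronting of word 1. In its schedule, some component holds $m\ge n/(\ell+1)$ words $y_1<\dots<y_m$, with depths $d_1<\dots<d_m\le2p$. If $m\le\ell+1$, then (5) is immediate, so assume otherwise.

Let $r_j$ be the least integer such that $d_1,\dots,d_j$ can be split into at most $\ell+1$ sets of diameter at most $r_j$. For $j>\ell+1$ we have $1\le r_j\le2p$. Hence, for some power of two $R\ge1$, the set $J=\{j:R\le r_j<2R\}$ has at least $(m-\ell-1)/(\log p+2)$ elements.

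Using the largest index in $J$, we can split the depths indexed by $J$ into $\ell+1$ sets of diameter less than $2R$. Halving each gives $2(\ell+1)$ sets of diameter less than $R$. Let $W\subseteq J$ index the largest of these, so that
$$|W|\ge\frac{m-\ell-1}{2(\ell+1)(\log p+2)} .$$

Take $i\in W$ and a schedule that fronts $y_i$ with at most $\ell$ locks. We claim that every side subtree of $y_i$ containing some $y_j$ with $j\in W$ contains a lock. Otherwise (2) gives $\tau(y_j)-\tau(y_i)<R$. All of $y_1,\dots,y_j$ fire in the interval $[\tau(y_i),\tau(y_j)]$. Those that share a component of this schedule therefore have depths differing by less than $R$. This gives $r_j<R$, a contradiction.

Walk down from the root, always toward a child that holds at least half of the remaining words indexed by $W$. The walk ends at some $y_i$ with at least $\log|W|$ side subtrees that contain such words. Hence $|W|\le2^\ell$, which gives (5).

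*Upper bound.* Suppose first that $p<n^5$. Use a single block with $h=w=\lceil\log n\rceil$. It has $(h-1)n+1\le p$ projections and needs at most $h=\Lambda+O(\log\Lambda)$ locks.

Now let $p\ge n^5$. Put $k=\lfloor(\log p)/4\rfloor$ and $h=\lceil\log(n/k)\rceil$. Split the words evenly into $k$ intervals, and carry them on blocks $G_1,\dots,G_k$ of type $h$ with at most $h$ merges per path. Each block has height less than $2n$.

Place $G_j$ below a path of $s_j=4^jn^2$ projections, and call the result $G'_j$. Let $U_1=G'_1$, and let $U_j$ be the merge of $U_{j-1}$ and $G'_j$. By induction, $U_j$ is sorted and has height at most $s_j+2n$. Our tree is $U_k$. Its number of projections is at most
$$\sum_js_j+hn\le2\cdot4^kn^2\le2n^2\sqrt p\le p .$$

To front a word $x$ of $G_j$, lock $U_{j-1}$ (if $j>1$) and the side subtrees of $x$ inside $G_j$. Unlock them in order, as in Lemma 5. Measure time from the firing of the root of $U_j$. Then $x$ fires by time $s_j+2n$, the subtree $U_{j-1}$ takes at most $s_j$ further steps, and each side subtree takes at most $2n$.

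All words of $U_j$ have thus fired by time $3s_j$. The later words fire in order without locks, starting no earlier than time $s_{j+1}=4s_j$. This uses at most $h+1=\Lambda+O(1)$ locks.

**(4)** *Lower bound.* Put $u=1+\ell/w$. We use the standard estimate $N(\ell+w,w)\le(eu)^w$, together with $\ell+1\le wu$ and $w(w+1)\le2^{w+1}$. With $p=(w-1)n$, inequalities (3) and (4) give
$$n\le(w+1)(\ell+1)N(\ell+w,w)\le w(w+1)e^wu^{w+1}\le(6u)^{w+1}.$$
Hence $w\,n^{1/(w+1)}\le6(\ell+w)$. Applying (5) with $p=n^2$ shows that $w\le\log n=O(\ell)$, and the bound follows.

*Upper bound.* The case $w=1$ is Part (1). For $w\ge2$, let $k=\lceil n^{1/(w+1)}\rceil$ and $h=wk$, so that $N(h,w)\ge\binom{wk}{w}\ge k^w$. Put $k+1$ words in one block of type 1 and the rest in at most $k$ blocks of type $w$. There are at most $(w-1)(n-k-1)+k+1\le(w-1)n$ projections, and Lemma 5 gives at most $(w+1)k$ locks. ∎

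## 6 Discussion

The account in [2] rests on one tree that makes two neighboring orders cheap. Our results do not affect that three-word account, but they limit its extension to long sentences. By (1), in the leaf model every order that needs $g$ locks is within one swap of an order that needs at least $g+n/g-3$. An order with a bounded number of locks thus always has a neighbor with linearly many. At any fixed temperature, the basic Boltzmann model of [2] makes that neighbor exponentially less likely.

Phrase locks and projections help, at a rate that Theorem 2 makes precise. For a fixed number of projections per word, only its integer part affects the exponent. Beyond $n\log n$ projections, no polynomial budget changes the leading term $\log n$.

Our lower bounds hold for all trees in the respective models, while the trees that attain them need not be plausible parses. We have also allowed every word to move, and we have ignored the duration of locks and the differences between unlock costs. Natural languages restrict which constituents move. The best tree under such restrictions, or under the weighted costs of the extended model of [2], remains to be determined.
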